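# Sequential Predictive Conformal Inference with Any Quantile Regressor: Bounded Densities in Place of Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential predictive conformal inference (SPCI) builds prediction intervals by fitting a quantile regressor to recent residuals. We give a version that inherits the i.i.d. guarantee of an arbitrary regressor, without mixing or stationarity. We assume that the law of the next residual given the past is continuous and is determined by the current features in a time-invariant way. We also assume that the features have a bounded density given the history a few steps earlier. Let $r(m)$ be the regressor's root mean squared error on $m$ i.i.d. examples, in the worst case over feature laws with that density bound. With a window of length $T$, the expected conditional coverage gap, averaged over $T$ consecutive steps, is $O(\sqrt{\log T}\,(r(m)+m^{-1/2}))$ for $m$ of order $\sqrt T$. An analogous bound holds for the truncated error in interval width. No method that calls the regressor as a black box polynomially often can improve the exponent in $\sqrt T$. If the examples come from a time-homogeneous Markov chain with bounded transition density, $m$ can be of order $T/\log^2T$, however slowly the chain mixes. The constants depend on the density bound, which can be exponential in the number of lags.

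## 1. Introduction

A forecaster who reports an interval at every step wants it to be accurate given what is known at that step. Xu and Xie (2023) proposed SPCI for this purpose. It regresses the residuals of a point predictor on their own lags and returns the shortest interval between two fitted conditional quantiles. In principle the user may choose any quantile regressor.

The theory has not allowed this freedom. Most regressors come with guarantees for independent examples. In sequential prediction, each response feeds back into later features, either as a lag or through decisions taken in the meantime. The responses are then no longer independent given the features, and the feature distribution may never settle. The usual remedy is to assume weak dependence and repeat the analysis for one particular regressor.

We ask whether an i.i.d. guarantee can be used as it stands, with no knowledge of how the regressor works and no decay of dependence. We assume only a time-invariant conditional law for the residual and a bounded conditional density for the features. Under these two assumptions, our contributions are as follows.

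- We modify SPCI to fit the regressor on random subsamples of the window and take a median. A window of length $T$ is then worth order $\sqrt T$ independent examples to every regressor, in time-averaged conditional coverage and width (Theorem 2).
- We show that $\sqrt T$ is optimal up to logarithms among methods that make polynomially many black-box calls, including methods that alter or invent training examples (Theorem 4).
- For time-homogeneous Markov data with bounded transition density, the window is worth order $T/\log^2T$ independent examples (Theorem 3). This covers lagged residuals whose conditional densities have an integrable envelope. No mixing time enters the bound.

The main tool is a finite de Finetti theorem for adapted sequences with bounded predictive densities (Theorem 1). A small random subsample is close in law to an i.i.d. sample from the *average predictive distribution*. That distribution is random and unknown, but it has the correct law of the residual given the features.

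### 1.1 Literature review

Much work on conformal prediction beyond exchangeability concerns marginal or long-run coverage (Gibbs and Candès, 2021; Barber et al., 2023; Barber and Pananjady, 2025; Jiang et al., 2026). Zhai et al. (2026) bound both marginal coverage and length for stationary series. They allow a general learner, but its accuracy on the dependent sample is a hypothesis of their theorems.

Conditional coverage has mostly been studied one estimator at a time. Xu and Xie (2023) state an asymptotic result for quantile regression forests under a covariance decay condition. Their argument treats the forest weights as fixed numbers, although the weights are computed from the residuals they multiply. Lee et al. (2025) and Neglia et al. (2025) treat kernel and reservoir weights under strong mixing. Dai et al. (2026) treat weakly dependent Markov processes.

The standard way to reuse an arbitrary i.i.d. theorem is to separate the examples by long gaps and couple them with independent ones (Yu, 1994; Popa et al., 2026). This requires a known mixing rate.

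### 1.2 Connection with related works

Our density condition is a lagged form of the one used in smoothed online learning (Rakhlin et al., 2011; Haghtalab et al., 2021; Block et al., 2022; Blanchard, 2025). That literature works with a given function class or an optimization oracle for it. The closest result is due to Block et al. (2024), who analyze least squares over a class with well-specified responses and an unknown reference measure. Foster et al. (2024) allow a black-box estimator, but assume that it is already accurate on the adaptively generated sample. We assume accuracy on i.i.d. samples only. To our knowledge, the resulting reduction and its optimal exponent are new.

Several ingredients are borrowed. Ghost observations with hidden selectors come from sequential symmetrization (Rakhlin et al., 2011) and conditional mutual information (Steinke and Zakynthinou, 2020). Blanc and Valiant (2025) use subsampling to remove adaptivity in contamination models. The potential argument in Lemma 2 is that of Xie et al. (2023) and Block et al. (2024). Theorem 3 uses tests over a net as in Birgé (1983), and a comparison of sampling with and without replacement related to Stam (1978) and Han and Niles-Weed (2024).

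## 2. Problem setup

At time $t\ge1$ we observe $X_t$, report an interval $\widehat C_{t-1}(X_t)$, and then observe $Y_t\in\mathbb R$. Let $\mathcal F_t$ be the history through time $t$. A point predictor $\hat f$ gives the residual $\hat\epsilon_t=Y_t-\hat f(X_t)$. The regressor uses a feature $\tilde X_t\in\mathcal X$ determined by $\mathcal F_{t-1}$ and $X_t$. In SPCI, $\tilde X_t=(\hat\epsilon_{t-1},\dots,\hat\epsilon_{t-w})$, and we also allow covariates. We call $(\tilde X_t,\hat\epsilon_t)$ an *example*. All spaces are standard Borel, and $c,C$ denote positive absolute constants.

**Assumption 1 (Invariant conditional law).** There is a conditional distribution function $F$, continuous in $z$, such that $\mathbb P(\hat\epsilon_t\le z\mid\mathcal F_{t-1},X_t)=F(z\mid\tilde X_t)$ for all $t$.

**Assumption 2 (Bounded density).** There are a probability measure $\lambda$, a lag $s_0\ge1$ and a number $B\ge1$ such that $\mathbb P(\tilde X_t\in\cdot\mid\mathcal F_{t-s_0})\le B\lambda(\cdot)$ almost surely for all $t>s_0$.

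Xu and Xie (2023) also take the conditional law to be time-invariant. Assumption 1 adds that the features carry all the information about the next residual. Assumption 2 does not require the process to forget anything. The algorithm needs neither $F$ nor $\lambda$.

Fix $\alpha\in(0,1)$ and a finite grid $\Gamma\subset(0,\alpha)$. Let $Q(u\mid x)$ be the quantile function of $F(\cdot\mid x)$. The oracle width is
$$w_t^*=\min_{\beta\in\Gamma}\big[Q(1-\alpha+\beta\mid\tilde X_t)-Q(\beta\mid\tilde X_t)\big].$$
Let $\mathcal H_t$ consist of $\mathcal F_{t-1}$, $X_t$ and the random draws of the algorithm at time $t$. These draws are independent of $(\mathcal F_{t-1},X_t,Y_t)$. We study two errors:
$$\mathcal E_t^{\rm cov}=\big|\mathbb P(Y_t\in\widehat C_{t-1}(X_t)\mid\mathcal H_t)-(1-\alpha)\big|,\qquad 
\mathcal E_t^{\rm wid}=\min\big\{1,\big||\widehat C_{t-1}(X_t)|-w_t^*\big|\big\}.$$
The absolute value is taken at each time, so overcoverage at one step cannot offset undercoverage at another.

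## 3. Algorithms

### 3.1 Vanilla SPCI

Let $\mathcal U=\Gamma\cup(\Gamma+1-\alpha)$. A *regressor* $\mathcal Q$ is any measurable, possibly randomized map from a list of examples to a model $q=(q_u)_{u\in\mathcal U}$, where $q_u:\mathcal X\to\mathbb R$. Given a model, SPCI reports
$$\widehat C_{t-1}(X_t)=\hat f(X_t)+\big[q_{\hat\beta}(\tilde X_t),\,q_{1-\alpha+\hat\beta}(\tilde X_t)\big].\tag{1}$$
Here $\hat\beta\in\Gamma$ minimizes the difference of the endpoints, and an interval with reversed endpoints is empty. Vanilla SPCI fits $q$ once on all examples in the sliding window. These examples overlap, so an i.i.d. guarantee says nothing about the fit.

### 3.2 Proposed algorithm

**Algorithm 1 (Subsampled SPCI).**

*Input:* window length $T$, stride $s$, subsample size $m$, an odd number $R$, and a regressor $\mathcal Q$. Put $n=\lfloor T/s\rfloor-1$.

For each $t>T$:

1. Form the pool of $n$ examples from times $t-s,t-2s,\dots,t-ns$.
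2. Independently $R$ times, draw $m$ examples from the pool without replacement, in random order, and apply $\mathcal Q$.
3. Let $\hat q_t$ be the median of the $R$ models, taken separately at each level and feature.
4. Report (1) with $q=\hat q_t$, and record the new residual.

*Remark.* The pool shifts with $t$, so every example enters some pool. The stride makes Assumption 2 apply between consecutive examples of a pool. It is not meant to make them independent.

## 4. Theory

We first describe the i.i.d. guarantee to be transferred, and then state the results for dependent data. Proofs are in Appendix A.

### 4.1 Under independence

For a model $q$, define the losses
$$\ell^{\rm cov}(q,x)=\max_{u\in\mathcal U}|F(q_u(x)\mid x)-u|,\qquad
\ell^{\rm wid}(q,x)=\max_{u\in\mathcal U}\min\{1,|q_u(x)-Q(u\mid x)|\}.$$
Below, $(\mathcal E_t,\ell)$ stands for either the coverage pair or the width pair.

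**Lemma 1.** Under Assumption 1, the interval (1) satisfies $\mathcal E_t\le2\ell(q,\tilde X_t)$.

For a feature law $\mu$, write $\mu\otimes F$ for the corresponding law of an example. Define
$$r(m)^2=\sup_{\mu\le B\lambda}\ \mathbb E\int\ell\big(\mathcal Q(W_1,\dots,W_m),x\big)^2\,\mu(dx),\qquad W_i\overset{\rm iid}\sim\mu\otimes F.\tag{2}$$
This number is all that we use about the regressor. We require no stability, symmetry or complexity bound.

### 4.2 Beyond exchangeability

The first theorem concerns general adapted sequences.

**Theorem 1 (Subsamples of an adapted sequence).** Let $Z_1,\dots,Z_n$ be adapted to $\mathcal G_0\subset\dots\subset\mathcal G_n$. Suppose that $p_j=\mathbb P(Z_j\in\cdot\mid\mathcal G_{j-1})$ satisfies $p_j\le B\nu$ for a fixed probability measure $\nu$, and put $\bar p=n^{-1}\sum_jp_j$.

Let $m\le M\le n/2$. Draw $W_1,\dots,W_m$ from $Z_1,\dots,Z_n$ without replacement. Given $\mathcal G_n$ and these draws, let $W_1',\dots,W_M'$ be i.i.d. from $\bar p$. Conditionally on any event $A\in\mathcal G_n$ with $\mathbb P(A)\ge e^{-L}$, the laws of
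$$(W_1,\dots,W_m,W'_{m+1},\dots,W'_M)\quad\text{and}\quad(W_1',\dots,W_M')$$
are within total variation distance
$$2\sqrt{\frac{M(L+2M\log B)}{n}}+\frac{M^2}{n}.$$

The classical finite de Finetti theorem (Diaconis and Freedman, 1980) has the empirical distribution in place of $\bar p$. That does not suffice here, because the empirical distribution generally has the wrong law of the residual given the features. Under Assumption 1, $\bar p$ is exactly of the form $\mu\otimes F$.

**Theorem 2 (Conditional coverage and width for any regressor).** Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $s\ge s_0$, $R\ge32\log m$ and
$$1\le m\le\frac1{100}\sqrt{\frac n{1+\log B}}.$$
Then for every $T_0\ge T$,
$$\frac1T\sum_{t=T_0+1}^{T_0+T}\mathbb E\,\mathcal E_t\ \le\ C\sqrt{B\log n}\,\left(r(m)+\frac1{\sqrt m}+\sqrt{\frac Bn}\right).\tag{3}$$

Much larger subsamples are possible when the examples come from a time-homogeneous chain.

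**Assumption 3 (Markov state).** Each example $(\tilde X_t,\hat\epsilon_t)$ is a fixed function of a possibly unobserved state $S_t$. The states form a time-homogeneous Markov chain with respect to $(\mathcal F_t)$. Its $s_0$-step transition law from every state is at most $B\nu$, for a fixed probability measure $\nu$.

This implies Assumption 2, with $\lambda$ the law of the feature under $\nu$. The initial state is arbitrary, and the chain may be reducible or periodic.

**Theorem 3 (Markov data).** Suppose Assumptions 1 and 3 hold. Run Algorithm 1 with $R\ge32\log m$ and
$$s=2s_0\lceil8\log_2(2BT)\rceil,\qquad n\ge2,\qquad 1\le m\le\frac{c\,n}{B^2\log n}.$$
Then (3) holds for every $T_0\ge T$.

Without Assumption 3, the square root in Theorem 2 cannot be avoided. A *wrapper with $J$ calls* is any randomized rule that reports an interval at each time $t\le2T$, using the past data, $X_t$, and at most $J$ calls to $\mathcal Q$ in total. A call may contain any finite list of real, altered or invented examples, and it returns the whole fitted model. The wrapper has no other access to $\mathcal Q$ or $F$.

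**Theorem 4 (Limit of black-box methods).** Let $\alpha\le1/5$, $T\ge12/\alpha$ and $J\ge1$. For every wrapper with $J$ calls, there are a process satisfying Assumptions 1 and 2 with $s_0=1$ and $B=4$, and a regressor satisfying
$$r(m)^2\le\frac{C\sqrt{T\log(TJ)}}{m}\quad\text{for all }m\ge1\text{ and both losses},$$
such that
$$\frac1T\sum_{t=T+1}^{2T}\mathbb E\,\mathcal E_t^{\rm cov}\ge\frac\alpha4 .$$

### 4.3 Implications of results

*Rates.* Fix $B$ and $s_0$, and suppose $r(m)=O(m^{-\gamma})$ with $0<\gamma\le1/2$. Theorem 2 gives error $O(T^{-\gamma/2}\sqrt{\log T})$. Under Assumption 3, Theorem 3 gives $O(T^{-\gamma}(\log T)^{2\gamma+1/2})$, which is the i.i.d. rate up to logarithms.

*The threshold.* Consider regressors with $r(m)^2\le D/m$, the behavior of a model with $D$ parameters. For fixed $B$ and $s_0$, Theorem 2 makes the coverage gap vanish whenever $D=o(\sqrt T/\log T)$. By Theorem 4, no wrapper with polynomially many calls can guarantee this once $D\ge C'\sqrt{T\log T}$, where $C'$ depends on the polynomial. The lower bound uses covariates that react to past residuals and a specially built regressor. A particular regressor may do better.

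*Interval convergence.* Xu and Xie (2023) leave convergence to the oracle width open. Under Assumptions 1 and 2, Algorithm 1 attains it in the time-averaged sense whenever $r(m)\to0$ for the width loss.

*Assumption 2 cannot simply be dropped.* This follows from the threshold example of Littlestone (1988). Let $\vartheta$ be uniform on $[0,1]$. Let the residual have law $F_+$ for $x\ge\vartheta$ and $F_-$ otherwise, with $F_\pm$ as in Appendix A.6. Fitting the threshold by empirical risk minimization gives $r(m)\to0$ uniformly over all feature laws. Now let $\tilde X_t$ follow a binary search for $\vartheta$. Which law applies at time $t$ is a fresh fair coin, so by (9) every method has expected coverage gap at least $\alpha/3$ for $\alpha\le1/5$.

*Beyond quantiles.* The upper bounds use only that $\ell$ is a maximum of $[0,1]$-valued functions, each quasi-convex in one predicted coordinate. So (3) also bounds the average of $\mathbb E\,\ell(\hat q_t,\tilde X_t)$ for the absolute error in bounded regression, and for disagreement with the Bayes rule in binary classification. Under our two assumptions, a polynomial-time i.i.d. learner thus gives a polynomial-time online learner. Continuity of $F$ is needed only in Lemma 1.

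## 5. Examples

*(1) Lagged residuals.* Let $\tilde X_t$ be the last $w$ residuals, and let Assumption 1 hold. Suppose all conditional densities are bounded by one function with integral $B_0$. Then $S_t=(\tilde X_t,\hat\epsilon_t)$ satisfies Assumption 3 with $s_0=w+1$ and $B=B_0^w$.

This covers $\hat\epsilon_t=a(\tilde X_t)+\sigma(\tilde X_t)\eta_t$ with i.i.d. Gaussian $\eta_t$, when $a$, $\sigma$ and $1/\sigma$ are bounded and measurable. It also covers residuals that are uniform on one half of $[0,1]$ and switch halves with an arbitrarily small probability. There $B_0=2$, while the mixing time is arbitrarily large.

*(2) Reactive covariates.* Let $X_t=A_t+\eta_t$, where $A_t\in[0,1]^d$ is any function of the past and $\eta_t$ is fresh uniform noise on $[-\delta,\delta]^d$. The signal $A_t$ may contain trends, regime changes or control actions. Assumption 2 holds for $\tilde X_t=X_t$ with $s_0=1$ and $B=(1+1/(2\delta))^d$.

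*(3) A regressor.* Let $\mathcal X=[0,1]^d$, and let $F(z\mid x)$ be Lipschitz in $x$ uniformly in $z$. For empirical quantiles within cubes of side $b$, the mean squared coverage loss is $O(b^2+1/(mb^d))$ under every feature law. Hence $r(m)=O(m^{-1/(d+2)})$ for a suitable $b$.

## 6. Conclusions

With an invariant conditional law and bounded conditional feature densities, a subsampled form of SPCI inherits the i.i.d. guarantee of any quantile regressor. Up to logarithms, a window of length $T$ is worth $\sqrt T$ independent examples to the best black-box method with polynomially many calls. For time-homogeneous Markov data with bounded transition density, it is worth nearly $T$.

The guarantees are averages over time, and they concern the subsampled algorithm only. The constants are conservative, and we have not tested the method numerically. It would be useful to reduce the dependence on $B$ and to allow the conditional law itself to drift.

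## A. Proof

### A.1 Proof of Lemma 1

Evaluate all functions at $\tilde X_t$. By Assumption 1, the conditional coverage is $[F(q_{1-\alpha+\hat\beta})-F(q_{\hat\beta})]_+$. Each of the two terms is within $\ell^{\rm cov}$ of its level. The width is $[\min_\beta(q_{1-\alpha+\beta}-q_\beta)]_+$, which is within $2\max_u|q_u-Q(u)|$ of $w_t^*$. ∎

### A.2 Proof of Theorem 1

*1) Ghosts and selectors.* Using independent auxiliary uniform variables, draw $Z_j'$ from $p_j$ for each $j$. Given $\mathcal G_n$, these ghosts are independent with laws $p_j$. Let $\sigma_1,\dots,\sigma_n$ be independent fair bits. Put $O_j=(Z_j,Z_j')$ if $\sigma_j=0$ and $O_j=(Z_j',Z_j)$ otherwise. Thus $\sigma_j$ records which entry of $O_j$ is real. Let $H_j=(O_i,\sigma_i)_{i\le j}$.

Given $\mathcal G_{j-1}$ and the auxiliary variables with index below $j$, the pair $O_j$ has law $p_j\otimes p_j$, and $\sigma_j$ is independent of it. Hence under $\mathbb P$:

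- the law of $O_j$ given $H_{j-1}$ has density at most $B^2$ with respect to $\nu\otimes\nu$;
- $\sigma_j$ is uniform given $(H_{j-1},O_j)$.

Now work under $\mathbb P'=\mathbb P(\cdot\mid A)$. Give each $O_j$ the reference measure $\nu\otimes\nu$ and each $\sigma_j$ the uniform one. For collections $U,V$ of these coordinates, let $\mathsf D(U\mid V)$ be the expected Kullback–Leibler divergence of the $\mathbb P'$-law of $U$ given $V$ from the product reference measure. It is nonnegative, obeys the chain rule, and does not decrease when $V$ is enlarged. It is finite because $H_n$ has density at most $e^LB^{2n}$.

Let $a_j$ be the $\mathbb P'$-expected divergence of the $\mathbb P'$-law of $O_j$ given $H_{j-1}$ from the corresponding $\mathbb P$-law. Let $b_j=\mathsf D(\sigma_j\mid H_{j-1},O_j)$. Since ${\rm KL}(\mathbb P'\|\mathbb P)\le L$, the chain rule and the two facts above give
$$\sum_j(a_j+b_j)\le L,\qquad \mathsf D(O_j\mid H_{j-1})\le a_j+2\log B.\tag{4}$$

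*2) A few pairs reveal little about the selectors.* For a fixed set $I\subset\{1,\dots,n\}$, put $d(j,I)=\mathsf D(\sigma_j\mid H_{j-1},O_j,O_I)$. Expand $\mathsf D(H_n)$ once in time order, and once with $O_I$ placed first:
$$\sum_j\mathsf D(O_j\mid H_{j-1})+\sum_jb_j=\mathsf D(O_I)+\sum_{j\notin I}\mathsf D(O_j\mid H_{j-1},O_I)+\sum_jd(j,I).$$
On the right, $\mathsf D(O_I)\ge0$ and $\mathsf D(O_j\mid H_{j-1},O_I)\ge\mathsf D(O_j\mid H_{j-1})$. With (4), this yields
$$\sum_jd(j,I)\le\sum_jb_j+\sum_{j\in I}\mathsf D(O_j\mid H_{j-1})\le L+2|I|\log B.\tag{5}$$

*3) They reveal much less about their own selectors.* Expanding in time order and enlarging the conditioning gives
$$\mathsf D(\sigma_I\mid O_I)\le\sum_{j\in I}d(j,I\setminus\{j\}).$$
Let $\tau_1,\dots,\tau_M$ be distinct uniform indices, independent of everything else, and let $I$ be their set. Given the other $M-1$ indices, each $\tau_i$ is uniform on $n-M+1\ge n/2$ values. By (5),
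$$\mathbb E_I\,\mathsf D(\sigma_I\mid O_I)\le\kappa:=\frac{2M(L+2M\log B)}n.$$

*4) Conclusion.* Consider the vectors
$$(Z_{\tau_1},\dots,Z_{\tau_m},Z'_{\tau_{m+1}},\dots,Z'_{\tau_M})\quad\text{and}\quad(Z'_{\tau_1},\dots,Z'_{\tau_M}).\tag{6}$$
Both are functions of $(\tau,O_I,\sigma_I)$, and flipping $\sigma_{\tau_1},\dots,\sigma_{\tau_m}$ turns one into the other. They would have the same law if $\sigma_I$ were uniform and independent of $(\tau,O_I)$. By Pinsker's inequality, their $\mathbb P'$-laws are within $2\sqrt{\kappa/2}$.

A draw from $\bar p$ can be made by choosing a uniform index $j$ and drawing afresh from $p_j$. For each vector in the theorem, the $M$ indices involved are distinct with probability at least $1-M^2/(2n)$. On that event, the vector has the law of its counterpart in (6). This holds given $\mathcal G_n$, and hence given $A$. The total distance is at most $\sqrt{2\kappa}+M^2/n$. ∎

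### A.3 From one fit to the sequential bound

Fix an integer $h$ with $s_0\le h\le s$. Define
$$\mu_t=\mathbb P(\tilde X_t\in\cdot\mid\mathcal F_{t-h}),\qquad\bar\mu_t=\frac1n\sum_{i=1}^n\mu_{t-is},\qquad \mathcal R_t(q)=\int\ell(q,x)^2\,\bar\mu_t(dx).$$
Both measures are at most $B\lambda$. The pool at time $t$ and $\bar\mu_t$ are $\mathcal F_{t-h}$-measurable.

Put $\rho=64(r(m)^2+1/m)$, and call a model *bad* if $\mathcal R_t(q)>\rho$. Let $A_t$ be the event that one fit in step 2 of Algorithm 1 is bad with conditional probability above $1/8$, given $\mathcal F_{t-h}$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold, $n\ge2$ and $R\ge32\log m$. If $\mathbb P(A_t)\le1/m$ for all $t>T$, then (3) holds.

*Proof.* *1) The median.* Given $\mathcal F_{t-h}$, the $R$ fits are i.i.d. Outside $A_t$, Hoeffding's inequality shows that more than $R/4$ of them are bad with probability at most $e^{-R/32}\le1/m$.

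Fix $x$ and a level $u$ attaining the maximum in $\ell(\hat q_t,x)$. The loss at that level is quasi-convex in the predicted value. So on at least one side of the median, every prediction has at least the loss of the median. Thus at least $R/2$ fits $q$ satisfy $\ell(q,x)\ge\ell(\hat q_t,x)$. If at most $R/4$ fits are bad, then
$$\ell(\hat q_t,x)^2\le\frac4R\sum_{q\text{ not bad}}\ell(q,x)^2 .$$
Integrating, and using $\ell\le1$ on the exceptional events, gives
$$\mathbb E\,\mathcal R_t(\hat q_t)\le4\rho+2/m\le5\rho.\tag{7}$$

*2) From past features to the next one.* Let $t_1<\dots<t_k$ be the times in $(T_0,T_0+T]$ from one residue class modulo $s$, so $k\le n+2$. Write $\ell_i=\ell(\hat q_{t_i},\cdot)$, let $g_i\le B$ be the $\lambda$-density of $\mu_{t_i}$, and put $G_i=B+\sum_{j<i}g_j$.

The model $\hat q_{t_i}$ depends only on $\mathcal F_{t_i-h}$ and fresh draws. Therefore $\mathbb E\,\ell_i(\tilde X_{t_i})=\mathbb E\int\ell_ig_i\,d\lambda$. By Cauchy–Schwarz,
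$$\sum_i\int\ell_ig_i\,d\lambda\le\Big(\sum_i\int\frac{g_i^2}{G_i}\,d\lambda\Big)^{1/2}\Big(\sum_i\int\ell_i^2G_i\,d\lambda\Big)^{1/2}.$$
Since $g_i/G_i\le1$, we have $g_i/G_i\le2\log(G_{i+1}/G_i)$. The first sum on the right is therefore at most $2B\log(n+3)$.

All but at most one of $t_1,\dots,t_{i-1}$ belong to the pool at time $t_i$. Hence $\int\ell_i^2G_i\,d\lambda\le B+1+n\mathcal R_{t_i}(\hat q_{t_i})$. By (7) and Jensen's inequality,
$$\sum_i\mathbb E\,\ell_i(\tilde X_{t_i})\le\sqrt{2B\log(n+3)\,(n+2)(B+1+5n\rho)}.$$
Sum over the $s$ classes, divide by $T\ge(n+1)s$, and apply Lemma 1. ∎

### A.4 Proof of Theorem 2

Take $h=s$ and fix $t>T$. Put $t_j=t-(n+1-j)s$ and $\mathcal G_j=\mathcal F_{t_j}$, and let $Z_j$ be the example at time $t_j$. By Assumptions 1 and 2,
$$p_j=\mu_{t_j}\otimes F\le B(\lambda\otimes F),\qquad\bar p=\bar\mu_t\otimes F.$$

Suppose that $\mathbb P(A_t)\ge e^{-m}$. Apply Theorem 1 with $A=A_t$, $L=m$ and $M=2m$. By the condition on $m$, the distance is at most
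$$2\sqrt{2m^2(1+4\log B)/n}+4m^2/n<0.06.$$

We now construct a test that separates the two vectors by more than this. Given $2m$ examples, apply $\mathcal Q$ to the first $m$. Let $V$ be the average of $\ell^2$ over the other $m$ features.

For the second vector in Theorem 1, (2) gives $\mathbb E[V\mid\mathcal G_n]\le r(m)^2$. Hence $\mathbb P(V>\rho/2\mid A_t)\le1/32$.

For the first vector, the fit $q$ is bad with probability above $1/8$ given $A_t$. Given $\mathcal G_n$ and a bad $q$, the statistic $V$ averages $m$ i.i.d. variables in $[0,1]$ with mean $\mathcal R_t(q)>\rho\ge64/m$. By Chebyshev's inequality, $V\le\mathcal R_t(q)/2$ has probability at most $1/16$. Hence $\mathbb P(V>\rho/2\mid A_t)\ge15/128$.

The two probabilities differ by at least $11/128>0.08$, a contradiction. So $\mathbb P(A_t)<e^{-m}\le1/m$, and Lemma 2 applies. ∎

### A.5 Proof of Theorem 3

Put $g=\lceil8\log_2(2BT)\rceil$ and $h=s/2=gs_0$. Fix $t>T$ and define $t_j$ as in A.4. Let $Z_j=S_{t_j}$ for $1\le j\le n$, and let $U_j=S_{t_j+h}$ for $0\le j\le n$. Write $U=(U_0,\dots,U_n)$. All densities and integrals below are with respect to $\nu$.

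Let $k_i\le B$ be the transition density over $is_0$ steps. Given $U$, the $Z_j$ are independent with densities
$$f_j(z)=\frac{k_g(U_{j-1},z)\,k_g(z,U_j)}{k_{2g}(U_{j-1},U_j)}.$$
The predictive density of $Z_j$ is $p_j=k_g(U_{j-1},\cdot)$, and $\mathbb E[f_j\mid U_0,\dots,U_{j-1}]=p_j$. Let $\bar f$ and $\bar p$ be the averages over $j$. A state drawn from $\bar p$ yields an example with law $\bar\mu_t\otimes F$, and $\bar\mu_t$ is a function of $U$.

*1) All these densities lie near one small subspace.* The operator $K$ with kernel $k_1$ on $L^2(\nu)$ has squared Hilbert–Schmidt norm at most $B$. For compact operators, the product of the $i$ largest singular values is submultiplicative (Horn, 1950). By the AM–GM inequality, this product is at most $(B/i)^{i/2}$ for $K$. So the $i$-th singular value of $K^g$ is at most $(B/i)^{g/2}$.

Truncate the singular value expansion of $k_g$ at rank $\lceil2B\rceil$. This gives $k'(a,b)=\sum_i\phi_i(a)\psi_i(b)$ with $\|k'\|_2\le\sqrt B$ and
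$$\|k_g-k'\|_2^2\le\sum_{i>\lceil2B\rceil}(B/i)^g\le\varepsilon^2:=2B\,2^{-g}.$$
Let $\mathcal V\subset L^1(\nu)$ be the span of all $\psi_i$ and $\psi_i\phi_l$. Its dimension $d$ is at most $12B^2$. It contains $k'(a,\cdot)$ and $k'(a,\cdot)k'(\cdot,b)$. By Cauchy–Schwarz,
$$\iiint|k_g(a,z)k_g(z,b)-k'(a,z)k'(z,b)|\le2\sqrt B\,\varepsilon.$$
The state $U_{j-1}$ has density at most $B$, so $(U_{j-1},U_j)$ has density at most $Bk_{2g}$. This cancels the denominator of $f_j$. In $L^1$ distance we obtain
$$\mathbb E\,{\rm dist}(f_j,\mathcal V)+\mathbb E\,{\rm dist}(p_j,\mathcal V)\le3B^{3/2}\varepsilon\le n^{-4}.$$
Put $\eta=n^{-2}$, and let $\mathcal D$ be the convex set of probability densities within $\eta$ of $\mathcal V$. By Markov's inequality, all $f_j$ and $p_j$ lie in $\mathcal D$ with probability at least $1-1/n$.

*2) The two averages are close.* A volume bound in $\mathcal V$ shows that $\mathcal D$ has a deterministic $4\eta$-net $\mathcal N\subset\mathcal D$ of size at most $(5/\eta)^d$. For any fixed function $\varphi$ with $|\varphi|\le1$, Jensen's inequality gives
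$$\mathbb E\Big[e^{\frac12\int\varphi f_j}\,\Big|\,U_0,\dots,U_{j-1}\Big]\le\int e^{\varphi/2}p_j\le\exp\Big(\tfrac12\!\int\varphi p_j+\tfrac14\!\int\varphi^2p_j\Big).$$
Apply Markov's inequality to the resulting supermartingale and take a union bound. With probability at least $1-1/n$,
$$\int\varphi(\bar f-\bar p)\le\frac12\int\varphi^2\bar p+\frac{2\log(n|\mathcal N|^2)}n\tag{8}$$
for all $\varphi=(u-v)/(u+v)$ with $u,v\in\mathcal N$, where $0/0=0$. Call $U$ *regular* if this event and the event of step 1 both hold.

For regular $U$, choose $u,v\in\mathcal N$ within $4\eta$ of $\bar f$ and $\bar p$ respectively. Put $\Delta=\int(u-v)^2/(u+v)$. Then $\int\varphi(u-v)=\Delta$ and $\int\varphi^2v\le\Delta$. So (8) gives
$$\Delta\le\Delta/2+10\eta+2\log(n|\mathcal N|^2)/n.$$
The squared Hellinger distance $\mathsf H^2(u,v)=\int(\sqrt u-\sqrt v)^2$ is at most $\Delta$. It is also always at most the $L^1$ distance. By the triangle inequality, $\mathsf H^2(\bar f,\bar p)\le CB^2\log n/n$. Hence
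$${\rm TV}(\bar f^{\otimes m},\bar p^{\otimes m})\le\sqrt{CB^2m\log n/n}.$$

*3) Sampling without replacement.* Fix a regular $U$ and put $a=n^{-1}\sum_j\chi^2(f_j\|\bar f)$. The matrix $G_{ij}=\int f_if_j/(n\bar f)$ is positive semidefinite and stochastic, and its trace is $a+1$. Replace $f_i$ in row $i$ by its approximant in $\mathcal V$. This gives a matrix of rank at most $d$ and changes each row by at most $\eta$ in $\ell^1$. So all but $d$ eigenvalues of $G$ are at most $\sqrt n\,\eta$, and all are at most $1$. It follows that $a\le d$.

Given the first $i$ sampled indices and states, the density of the next sampled state is the average of the remaining $f_j$. It differs from $\bar f$ by $-(n-i)^{-1}\sum_{j\text{ sampled}}(f_j-\bar f)$. The functions $f_j-\bar f$ sum to zero, so the expected cross terms in the square are nonpositive. The expected $\chi^2$ divergence from $\bar f$ is therefore at most $ia/(n-i)^2$.

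By the chain rule, convexity and ${\rm KL}\le\chi^2$, the law of the subsample has divergence at most $2dm^2/n^2$ from $\bar f^{\otimes m}$. Combine Pinsker's inequality with step 2. For $c$ small enough, the law of the subsample given a regular $U$ is within $1/32$ of $\bar p^{\otimes m}$ in total variation.

*4) Conclusion.* By (2) and Markov's inequality, a fit is bad with probability at most $1/64+1/32\le1/16$ given a regular $U$.

The probability that it is bad given $\mathcal F_{t-h}$ is an average, over all sets $I$ of $m$ indices, of $[0,1]$-valued functions of $U$ and $(Z_j)_{j\in I}$. As in Hoeffding (1963), write it as an average over permutations of means over $\lfloor n/m\rfloor$ disjoint sets. Given $U$, the terms in each such mean are independent. By Jensen's inequality and Hoeffding's lemma, the average exceeds its conditional mean by $1/16$ with probability at most $\exp(-\lfloor n/m\rfloor/128)$. For small $c$ this is at most $1/n$.

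Thus $\mathbb P(A_t)\le3/n\le1/m$, and Lemma 2 applies. ∎

### A.6 Proof of Theorem 4

*1) Two residual laws.* Take $\hat f=0$ and $\tilde X_t=X_t$. Let $\xi(y)=1$ if $|y|>1/2$ and $\xi(y)=-1$ otherwise. For $\theta=\pm1$, let $F_\theta$ have density $1/2+\theta\xi(y)/4$ on $[-1,1]$. Under $F_\theta$, $\xi(Y)=\theta$ with probability $3/4$, and the law of $Y$ given $\xi(Y)$ does not depend on $\theta$.

Let $e_\pm$ be the probabilities that a given interval misses under $F_\pm$. If its closure contains $[-1/2,1/2]$, then $e_+=3e_-$. Otherwise it misses one of the two outer pieces entirely, and $e_+\ge3/8$. In both cases, for $\alpha\le1/5$,
$$\tfrac12|e_+-\alpha|+\tfrac12|e_--\alpha|\ge\alpha/3.\tag{9}$$

*2) The process.* Let $N=4T$ and $\mathcal X=\{1,\dots,N\}\times\{\pm1\}$, with $\lambda$ uniform. We call the first coordinate the *slot*. Draw three independent uniform *secrets*:

- signs $\theta:\mathcal X\to\{\pm1\}$;
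- masks $\omega:\{1,\dots,N\}\to\{\pm1\}$;
- a perfect matching $\pi$ of the slots.

At time $t\le2T$, choose $v_t$ uniformly among the unused slots and draw a fresh fair sign $\zeta_t$. Set
$$b_t=\begin{cases}\omega(v_t)\,\xi(Y_u)&\text{if }\pi(v_t)=v_u\text{ for some }u<t,\\ \omega(v_t)\,\zeta_t&\text{otherwise.}\end{cases}$$
Put $X_t=(v_t,b_t)$ and draw $Y_t$ from $F_{\theta(X_t)}$. After time $2T$, continue with i.i.d. uniform features. For fixed secrets, each feature value has conditional probability at most $2/N$. So Assumptions 1 and 2 hold with $s_0=1$ and $B=4$.

Now average over the secrets. No slot is used twice by time $2T$, so $\omega(v_t)$ and $\theta(X_t)$ are fresh at time $t$. Therefore the variables $b_t$, $\zeta_t$, $\xi(Y_t)$ and $\theta(X_t)\xi(Y_t)$, for $t\le2T$, are mutually independent and independent of $\pi$ and the slots. Given the data $(X_t,Y_t)_{t\le2T}$, it follows that:

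- $\pi$ is uniform and the $\zeta_t$ are fair;
- $\theta(X_t)=\xi(Y_t)$ with probability $3/4$, and the other values of $\theta$ are fair;
- all of these variables are independent.

*3) The regressor.* The *baseline* estimates $\theta(x)$ by the majority of $\xi(y)$ over the input examples with feature $x$, with ties going to $+1$. It returns the quantiles of the corresponding law and uses no secret.

Let $D$ be the least multiple of $4$ above $C_1\sqrt{T\log(TJ)}$, for a large absolute constant $C_1$. Put $\Theta=D^2/N$ and $\delta=1/6400$.

If the input has fewer than $D$ distinct slots, $\mathcal Q$ returns the baseline. Otherwise it retains the first example from each of the first $D$ distinct slots. Write these as $x_i'=(v_i',b_i')$, with labels $\xi_i'=\xi(y_i')$. Let $P$ be the set of retained pairs whose slots are matched by $\pi$, and define
$$\Lambda=\sum_{\{i,j\}\in P}\Big[\big(\xi_i'-\tfrac12\theta(x_i')\big)\omega(v_j')b_j'+\big(\xi_j'-\tfrac12\theta(x_j')\big)\omega(v_i')b_i'\Big].$$
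The input *passes* if both of the following hold:

(a) $\sum_i\xi_i'\theta(x_i')\ge(1/2-\delta)D$;

(b) $|P|<\Theta/20$ or $\Lambda<|P|/4$.

If it passes, $\mathcal Q$ returns the true quantiles. Otherwise it returns the baseline. The tests are reached only if $D\le N$, and then $\Theta\le D$.

*4) The regressor is accurate on i.i.d. data.* Fix the secrets and any feature law. Condition on the $m$ training features and the test feature, and let $k$ be the number of training features equal to the test feature. By Hoeffding's inequality, the baseline is wrong there with probability at most $e^{-k/8}\le8/(k+1)$.

The retained labels are independent with means $\theta(x_i')/2$. By Hoeffding's inequality, (a) fails with probability at most $e^{-\delta^2D/2}$, and (b) fails with probability at most $e^{-\Theta/1280}$. Call the sum of these bounds $p_0$. The probability that a test fails and the baseline is wrong is at most
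$$\min\{p_0,e^{-k/8}\}\le\sqrt{p_0}\,e^{-k/16}\le16\sqrt{p_0}/(k+1).$$

The $m+1$ features are exchangeable, and the reciprocals of their multiplicities sum to the number of distinct features. That number is always at most $2N$. If the training list has fewer than $D$ slots, then the $m+1$ features occupy at most $D$ slots, and the number is at most $2D$. Since $\ell\le1$,
$$r(m)^2\le\frac{16D+32N\sqrt{p_0}}{m+1}\le\frac{17D}m$$
for $C_1$ large.

*5) A list chosen from the data rarely passes.* Condition on the data, and fix any list with at least $D$ slots. Call a retained example *genuine* if $(x_i',\xi_i')=(X_t,\xi(Y_t))$ for some $t\le2T$.

The terms in (a) are independent. Their mean is $1/2$ for genuine examples and at most $0$ for the others. If more than $4\delta D$ examples are not genuine, (a) holds with probability at most $e^{-\delta^2D/2}$.

Suppose instead that at most $4\delta D$ are not genuine. Let $P_1$ be the number of pairs in $P$ with both members genuine, and let $P_2=|P|-P_1$.

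To bound $P_1$, reveal the partners of $D/4$ genuine slots in turn, always choosing a slot whose partner is still unknown. Each partner is a genuine slot with conditional probability at least $0.4D/N$. Chernoff's bound gives $\mathbb P(P_1<\Theta/20)\le e^{-\Theta/80}$.

To bound $P_2$, start afresh and reveal the partners of the non-genuine slots. Each partner is a retained slot with conditional probability at most $2D/N$. These bounds sum to at most $\Theta/800$, so $\mathbb P(P_2>\Theta/400)\le e^{-\Theta/2400}$.

A genuine pair observed at times $u<t$ contributes to $\Lambda$ the amount
$$1-\tfrac12\theta(X_u)\xi(Y_u)+\big(\xi(Y_t)-\tfrac12\theta(X_t)\big)\zeta_u.$$
Given the data and $\pi$, these contributions are independent, have mean $3/4$, and lie in $[-3,3]$. Their sum is at least $P_1/2$, except with probability $e^{-P_1/288}$. Every other pair contributes at least $-3$.

Outside these exceptional events, $P_1\ge\Theta/20$ and $P_2\le P_1/20$. Then
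$$\Lambda\ge P_1/2-3P_1/20\ge|P|/4,$$
so (b) fails. In all cases the list passes with probability at most $4e^{-c\Theta}$. For $C_1$ large, this is at most $1/(TJ)$.

*6) Conclusion.* Run the wrapper with the baseline in place of $\mathcal Q$. Its calls are then functions of the data and its own randomness. By step 5 and a union bound, none of them passes, except with probability $1/T$. When none passes, this run coincides with the run that uses $\mathcal Q$.

In the baseline run, the interval at time $t$ depends only on the past data, $X_t$ and the wrapper's randomness. The sign $\theta(X_t)$ is fair and independent of these. By (9), the expected coverage gap is at least $\alpha/3$ at each $t\le2T$.

With $\mathcal Q$, the expected gap is therefore at least $\alpha/3-1/T\ge\alpha/4$. Average over $T<t\le2T$, and fix secrets for which this average is at least its mean. ∎
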